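\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathbb{V}_{N,K}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\SINR}{\mathrm{SINR}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The Order of the Optimal SINR of Linear-Quantized Precoding over Correlated Massive MIMO Channels with Regular Angular Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear-quantized precoding, a base station multiplies the data by a matrix and rounds each output separately with a low-resolution digital-to-analog converter (DAC). We maximize the smallest signal-to-interference-plus-noise ratio (SINR) over all channel-dependent precoding matrices and all $L$-level scalar quantizers, which may differ between antennas. The channel is stationary correlated Rayleigh fading on a linear or planar array, and the numbers of antennas and users grow with ratio $\gamma$. Suppose that the users share an angular spectrum which is symmetric, unimodal and doubling (for planar arrays, a product of two such spectra), and that $\gamma$ exceeds a constant times its peak. We prove that the optimal SINR has the exact order $\gamma/(\sigma^2+\Delta/L^2)$. Here $\sigma^2$ is the noise variance and $\Delta$ is the mean absolute angular spread, or the product of the two spreads for a planar array. Spatial correlation thus raises the distortion-limited SINR by a factor of order $1/\Delta$, without error feedback. The lower bound holds for every bounded spectrum under the same condition on $\gamma$, and identical uniform DACs with fixed offsets attain it within a factor of order $\ln(\gamma L)$. The upper bound makes no assumption on the statistics of the quantization errors. It covers Gaussian symbols and proper finite constellations.
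\end{abstract}

\section{Introduction}

A massive multiple-input multiple-output (MIMO) transmitter needs two digital-to-analog converters (DACs) per antenna, so their resolution strongly affects its cost and power consumption \cite{J17}. The simplest way to use coarse DACs is linear-quantized precoding, in which the data vector is multiplied by a matrix and every entry is then rounded on its own. The rounding errors limit the signal-to-interference-plus-noise ratio (SINR) even when there is no thermal noise. A basic design question is how high this limit can be made.

For independent Rayleigh fading, Wu et al.~\cite{WLS} derive the large-system SINR of precoders that act on the singular values of the channel, and show that regularized zero-forcing is optimal among them. For a fixed quantizer, the resulting SINR grows in proportion to the antenna-to-user ratio $\gamma$. Zhang and Xu \cite{ZX} bound the finite-dimensional errors of this theory and study the stability of the associated SINR maximization problem. They name spatially correlated channels as a direction for further work.

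Correlation changes the problem, because neighboring DACs receive similar inputs and their errors add up coherently. One known remedy is random dithering \cite{SMH}. In the work closest to ours, Mezghani et al.~\cite{MBH} use a non-radiating Gaussian dither to whiten the errors of a dense one-bit array. Their rate formula, which rests on an uncorrelated-error approximation, again gives a distortion-limited SINR of order at most $\gamma$. Another remedy is spatial Sigma-Delta modulation \cite{SMLS}. It steers the errors away from the users, but it passes each error on to the next antenna and is therefore not linear-quantized. Within the linear-quantized class, per-antenna gains and higher-rank precoders have been optimized numerically \cite{UJMN,DC}. To our knowledge, the order of the best possible SINR over correlated channels has not been determined.

In this paper, we determine it for a broad class of angular spectra. With $L$ levels per DAC and noise variance $\sigma^2$, the optimal max-min SINR in the large-system limit is, up to constant factors,
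\begin{equation}\label{law}
\frac{\gamma}{\sigma^2+\Delta/L^2},
\end{equation}
where $\Delta$ is the mean absolute angular spread. White errors have a flat spectrum in the spatial frequency $\omega$, and first-order Sigma-Delta modulation shapes it like $\omega^2$. On a linear array, \eqref{law} says that the best linear-quantized precoder performs as if its error spectrum were $|\omega|$. The main contributions are the following.
\begin{itemize}
\item \textbf{Noise shaping without feedback.} For every bounded spectrum $S$ and every $\gamma$ above a constant times $\|S\|_\infty$, we attain the order \eqref{law} with zero-forcing and fixed, antenna-dependent quantizers (Theorem~\ref{th:ach}). Identical uniform DACs with fixed offsets lose at most a factor of order $\ln(\gamma L)$. For QPSK no offsets are needed, so that the transmitter has the form $\eta q(\mathbf{Ps})$ used in \cite{WLS,ZX}.
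\item \textbf{An upper bound for all linear-quantized precoders.} We bound the SINR through any family of finitely supported windows whose spectra fit under $S+\sigma^2$ (Theorem~\ref{th:conv}). The matrix, thresholds and output levels may depend on the channel in any way.
\item \textbf{The order of the optimal value.} The two bounds match for symmetric, unimodal, doubling spectra and for products of two such spectra (Theorem~\ref{th:main}). For exponential correlation of length $\ell$ on a $d$-dimensional array, $d\le2$, with $\gamma$ above a constant times $\ell^d$, the distortion-limited SINR has order $\gamma L^2(\ell/\ln 2\ell)^d$. For Laplacian and Gaussian spectra on a linear array, the bounds match up to a power of a logarithm.
\end{itemize}

Several ingredients are borrowed. Staggered thresholds are classical in halftoning \cite{Bayer} and in parallel quantization \cite{Goyal}, and \cite{DC} observes that one-bit antennas with equal channels can jointly produce many levels. Our quantizers use companding \cite{Bennett}. Our threshold pattern adapts the digital nets of Sobol' and Tezuka \cite{Sobol,Tezuka}, Owen's scrambling \cite{Owen} and their Walsh analysis \cite{DP}. The upper bound uses the head and tail decomposition of threshold functions \cite{Servedio} and the substitution of Gaussian variables into multilinear polynomials \cite{MOO}. Hermite expansions give error bounds for sign autoencoders in \cite{SKHM}, where the decoder is free rather than given by a channel.

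Section 2 sets up the model. Sections 3 and 4 prove the lower and upper bounds, Section 5 compares them, and Section 6 concludes. Standard inequalities and one longer proof are in the appendix.

\textbf{Notation:} An integral without limits is the average over $\omega\in[-\pi,\pi]^d$. For a finitely supported $\phi$ on $\mathbb{Z}^d$, we put $\hat\phi(\omega)=\sum_n\phi(n)e^{in\cdot\omega}$. We write $\|\cdot\|$ for the Euclidean norm of a vector, the spectral norm of a matrix and the $L^2$ norm of a function, and $\TV$ for total variation. Positive constants $c,C$ may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$.

\section{System operation model and performance metric}

\subsection{The system operation model}

The antennas are indexed by $\mathcal{A}=\prod_{j=1}^d\{1,\dots,N_j\}$, where $d=1$ for a linear array and $d=2$ for a planar array. Let $N=|\mathcal{A}|$. The $K$ single-antenna users receive
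\[
\mathbf{y}=\mathbf{Hx}+\bm{\nu},\qquad \bm\nu\sim\mathcal{CN}(0,\sigma^2\mathbf{I}_K),\quad\sigma>0 .
\]

\begin{assumption}\label{as:H}
$H_{kn}=h_k(n)/\sqrt N$, where $h_1,\dots,h_K$ are independent circularly symmetric Gaussian fields on $\mathbb{Z}^d$ with
\[
\E\big[h_k(n)\overline{h_k(n')}\big]=\int e^{i(n-n')\cdot\omega}S(\omega).
\]
The angular spectrum $S\ge0$ is bounded, and $\int S=1$.
\end{assumption}

\begin{assumption}\label{as:s}
The entries of the data vector $\mathbf{s}\in\C^K$ are i.i.d. They are either $\mathcal{CN}(0,1)$ or uniform on a finite set with $\E s_1=\E s_1^2=0$ and $\E|s_1|^2=1$. The fields, the data and the noise are independent.
\end{assumption}

\begin{assumption}\label{as:lim}
As $K\to\infty$, we have $N/K\to\gamma\in(1,\infty)$ and $\min_jN_j\to\infty$. The spectrum, the symbol distribution, $\sigma$ and the integer $L\ge2$ are fixed.
\end{assumption}

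Independent fading corresponds to $S\equiv1$. Assumption~\ref{as:s} covers Gaussian codebooks, square QAM, and PSK with at least three points.

\begin{definition}
An \emph{$L$-level quantizer} is a real function that is constant on each of at most $L$ intervals partitioning $\mathbb{R}$. A precoder is \emph{admissible} if $\E\|\mathbf{x}\|^2\le N$ and
\begin{equation}\label{prec}
x_n=e^{i\varphi_n}\Big(q_n\big(\Re(\mathbf{Ps})_n\big)+i\,q_n'\big(\Im(\mathbf{Ps})_n\big)\Big),\qquad n\in\mathcal{A},
\end{equation}
where the matrix $\mathbf{P}\in\C^{N\times K}$, the phases $\varphi_n$ and the $L$-level quantizers $q_n,q_n'$ are measurable functions of $\mathbf{H}$.
\end{definition}

\subsection{SINR and angular spread}

As in \cite{WLS,ZX}, expectations are taken over the channel, the data and the noise, and
\[
\SINR_k=\frac{|\rho_k|^2}{\E|y_k-\rho_ks_k|^2},\qquad \rho_k=\E[\bar s_ky_k].
\]
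We study the optimal value
\[
\V=\sup\Big\{\min_{k}\SINR_k:\ \text{the precoder is admissible}\Big\}.
\]
A translation of $S$ multiplies the columns of $\mathbf{H}$ by fixed phases, which the $\varphi_n$ absorb. It does not change $\V$, so we measure angles from $\omega=0$.

\begin{definition}
The \emph{mean absolute angular spread} along axis $j$ is $\Delta_j=\int|\omega_j|S$. We put
\[
\Delta=2^{-d}\int S(\omega)\prod_{j=1}^d\big(\Delta_j+|\omega_j|\big).
\]
\end{definition}

Thus $\Delta=\Delta_1$ for a linear array, and $\Delta=\Delta_1\Delta_2$ if $S(\omega)=S_1(\omega_1)S_2(\omega_2)$. By Markov's inequality, the box $\prod_j[-4\Delta_j,4\Delta_j]$ carries at least half the mass of $S$. Hence
\begin{equation}\label{Delta}
c/\|S\|_\infty\le\Delta\le\pi^d .
\end{equation}

\section{Quantifying the achievable SINR}

We divide the array into blocks on which the channel changes little, and feed the same input to all antennas of a block. Their quantizers are staggered so that the errors cancel on every spatial scale, whatever the input is. The first lemma provides the staggering.

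\begin{lemma}\label{le:net}
Let $b_1,\dots,b_d$ be powers of two and $\mathcal{B}=\prod_j\{0,\dots,b_j-1\}$. There are random variables $(\theta_n)_{n\in\mathcal{B}}$, each uniform on $(0,1)$, and a positive semidefinite Hermitian form $Q$ on $\C^{\mathcal{B}}$ such that
\begin{equation}\label{net1}
\E\Big|\sum_{n\in\mathcal{B}}c_n\Big(f(\theta_n)-\int_0^1f(\theta)\,d\theta\Big)\Big|^2\le\TV(f)^2\,Q(\mathbf{c})
\end{equation}
for all $\mathbf{c}\in\C^{\mathcal{B}}$ and all $f:(0,1)\to\C$ of bounded variation. Moreover, with an absolute constant $C$,
\begin{equation}\label{net2}
Q\big((e^{in\cdot\omega})_{n\in\mathcal{B}}\big)\le C\prod_{j=1}^d(1+b_j|\omega_j|),\qquad\omega\in[-\pi,\pi]^d .
\end{equation}
\end{lemma}

\begin{proof}
It suffices to treat $d=2$, since $d=1$ is the case $b_2=1$. Let $b_j=2^{r_j}$. For $0\le v<r_j$ and $0\le t<b_j$, put
\[
\delta_{j,v}(t)=\lfloor t/2^v\rfloor+\epsilon\big(j,v,\lfloor t/2^{v+1}\rfloor\big)\pmod 2,
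\]
where the $\epsilon(\cdot)$ are independent fair bits. Expand a polynomial $p\in\mathbb{F}_2[z]$ in two ways, $p=\sum_vp_{1,v}z^v=\sum_vp_{2,v}(z+1)^v$, and define the linear functional
\[
\lambda_n(p)=\sum_{j=1}^2\sum_{v<r_j}p_{j,v}\,\delta_{j,v}(n_j)\in\mathbb{F}_2 .
\]
Let $U$ be uniform on $(0,1)$ and independent of the bits. We obtain $\theta_n$ by adding $\lambda_n(z^v)$, modulo $2$, to the $(v+1)$-th binary digit of $U$, for every $v\ge0$. Then $\theta_n$ is uniform.

The Walsh functions $W_p(\theta)=(-1)^{\sum_vp_{1,v}\theta^{(v+1)}}$, where $\theta^{(v)}$ is the $v$-th binary digit, form an orthonormal basis of $L^2(0,1)$. They satisfy $W_p(\theta_n)=(-1)^{\lambda_n(p)}W_p(U)$. For $p\ne0$, the primitive of $W_p$ vanishes at $0$ and $1$ and is bounded by $2^{-\deg p}$, so $|\langle f,W_p\rangle|\le2^{-\deg p}\TV(f)$. Parseval's identity in $U$ now gives \eqref{net1} with
\[
Q(\mathbf{c})=\sum_{p\ne0}4^{-\deg p}\,\E\Big|\sum_nc_n(-1)^{\lambda_n(p)}\Big|^2 .
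\]

For $c_n=e^{in\cdot\omega}$, the last expectation is a product of two factors, one for each axis. Write $p=z^{v_1}(z+1)^{v_2}p'$ with $p'$ coprime to $z(z+1)$, so that $v_j$ is the least $v$ with $p_{j,v}\neq0$. If $v_j\ge r_j$, the $j$-th factor is at most $b_j^2$. If $v=v_j<r_j$, then on each dyadic interval of length $2^{v+1}$ the signs are constant on the two halves and opposite on them. The overall signs of different intervals are independent and fair. The $j$-th factor is therefore
\[
\frac{b_j}{2^{v+1}}\Big|\sum_{t=0}^{2^v-1}e^{it\omega_j}\Big|^2\big|1-e^{i2^v\omega_j}\big|^2\le\frac{b_j}{2^{v+1}}\min\big\{16^v\omega_j^2,\ 4\pi^2\omega_j^{-2}\big\}.
\]
Multiply these bounds by $4^{-v}$ and sum over $v$, splitting at $2^v=1/|\omega_j|$. The result is at most $4/3+Cb_j|\omega_j|$. Since $\sum_{p'\ne0}4^{-\deg p'}=2$, we obtain \eqref{net2}.
\end{proof}

The next lemma provides quantizers that are unbiased on the whole real line.

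\begin{lemma}\label{le:quant}
There are $L$-level quantizers $q_\theta$, $0<\theta<1$, such that for all $u\in\mathbb{R}$,
\[
\int_0^1q_\theta(u)\,d\theta=u,\qquad \TV\big(\theta\mapsto q_\theta(u)\big)\le\frac{2\pi(1+u^2)}{L-1}.
\]
\end{lemma}

\begin{proof}
Let $\tau(t)=\tan\pi(t-\frac12)$ and $\psi_u(t)=\tau'(t)\big(1_{\{\tau(t)<u\}}-1_{\{\tau(t)<0\}}\big)$ for $0<t<1$. Then $\int_0^1\psi_u(t)\,dt=u$. Since $\tau'=\pi(1+\tau^2)$, we also have $\TV(\psi_u)\le2\pi(1+u^2)$. Take
\[
q_\theta(u)=\frac1{L-1}\sum_{l=0}^{L-2}\psi_u\Big(\frac{l+\theta}{L-1}\Big).
\]
Each term has one jump as a function of $u$, so $q_\theta$ is an $L$-level quantizer.
\end{proof}

\begin{theorem}[Achievable SINR]\label{th:ach}
Let Assumptions \ref{as:H}--\ref{as:lim} hold. There are constants $c,C_0>0$, depending only on the symbol distribution, such that the following assertions hold whenever $\gamma\ge C_0\|S\|_\infty$.
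\begin{itemize}
\item[(i)] $\displaystyle\liminf_{K\to\infty}\V\ge\frac{c\,\gamma}{\sigma^2+\Delta/L^2}$.
\item[(ii)] The same lower bound, divided by $\ln(\gamma L)$, is attained by admissible precoders $\mathbf{x}=\eta\,q(\mathbf{Ps}+\mathbf{t})$. Here $q$ is a single uniform $L$-level quantizer applied to all real and imaginary parts, and $\mathbf{t}$ is a fixed vector. For QPSK one may take $\mathbf{t}=0$.
\end{itemize}
\end{theorem}

In both parts only $\mathbf{P}$ depends on the channel realization. The theorem applies to the dense planar arrays of \cite{MBH}, whose spectrum is uniform on a disc of radius $\Omega=2\pi\times(\text{spacing}/\text{wavelength})$. There $\Delta\le\Omega^2$. For $\gamma\ge C\Omega^{-2}$, one-bit DACs thus reach a distortion-limited SINR of order at least $\gamma\Omega^{-2}$, compared with $\gamma$ for white errors.

\begin{proof}
\textbf{Step 1.} Construct the precoding matrix.

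Let $b_j$ be the largest power of two with $b_j\Delta_j\le1$, or $b_j=1$ if $\Delta_j>1$. Then $1/b_j\le2\Delta_j$. Put $m=\prod_jb_j$, and place $M=\prod_j\lfloor N_j/b_j\rfloor$ disjoint translates of $\mathcal{B}$ in $\mathcal{A}$, so that $Mm/N\to1$. Let $\mathbf{B}\in\{0,1\}^{N\times M}$ have their indicators as columns, and let $\mathbf{G}=\mathbf{HB}$.

Each entry of $\mathbf{G}$ has variance $\kappa/N$, where
\[
m^2\ge\kappa=\sum_{n,n'\in\mathcal{B}}\int\cos\big((n-n')\cdot\omega\big)S\ge m^2\Big(1-\sum_j\Delta_j\frac{b_j^2-1}{3b_j}\Big)\ge\frac{m^2}3 ,
\]
because $\cos t\ge1-|t|$. The covariance of a row of $\mathbf{G}$ thus has trace $T=M\kappa/N\asymp m$, and its norm is at most $m\|S\|_\infty/N$. Let $\mathcal{E}$ be the event that the eigenvalues of $\mathbf{GG}^\HH$ lie in $[T/2,3T/2]$ and that every column of $\mathbf{G}$ has squared norm at most $2KT/M$. For large $C_0$, facts (F1) and (F2) of the appendix give $\mathbb{P}(\mathcal{E})\to1$. Define
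\[
\beta^2=\frac{MT}{8K}\asymp\gamma,\qquad \mathbf{F}=\beta\,\mathbf{G}^\HH(\mathbf{GG}^\HH)^{-1}\ \text{ on }\mathcal{E},\qquad\mathbf{F}=0\ \text{ otherwise},
\]
and put $\mathbf{P}=\mathbf{BF}$ and $\mathbf{u}=\mathbf{Fs}$. Every row of $\mathbf{F}$ has norm at most $1$. Hence, given $\mathbf{H}$, the entries of $\mathbf{u}$ are uniformly sub-Gaussian.

\textbf{Step 2.} Prove (i).

Give each block an independent copy of the variables of Lemma~\ref{le:net}, and give the remaining $o(N)$ antennas independent uniform $\theta_n$. All of these are independent of $(\mathbf{H},\mathbf{s})$. Apply the quantizer $q_{\theta_n}$ of Lemma~\ref{le:quant} to both parts of $(\mathbf{Ps})_n$, and write the output as $\mathbf{z}=\mathbf{Ps}+\mathbf{e}$. Then $\mathbf{Hz}=\beta\mathbf{s}1_{\mathcal{E}}+\mathbf{He}$.

Given $(\mathbf{H},\mathbf{s})$, the errors of different blocks are independent and centered, and $\mathbf{e}$ vanishes outside the blocks. We average over $\theta$ by \eqref{net1}, then over $\mathbf{s}$ using the bounded fourth moments of $\mathbf{u}$, and finally over $\mathbf{H}$. Since $Q$ does not depend on the input, this gives
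\begin{equation}\label{dist}
\E|(\mathbf{He})_k|^2\le\frac{C}{L^2}\frac MN\int Q\big((e^{in\cdot\omega})_n\big)S\le\frac C{L^2}\int S\prod_j\Big(\frac1{b_j}+|\omega_j|\Big)\le\frac{C\Delta}{L^2}.
\end{equation}
For large $K$ we thus have $\E\|\mathbf{Hz}-\beta\mathbf{s}\|^2\le CK\Delta/L^2$. Also $\E\|\mathbf{z}\|^2\le CN$. By Markov's inequality, both bounds hold for some fixed realization of $\theta$, with $3C$ in place of $C$.

For this realization, permuting the rows of $\mathbf{H}$ together with the entries of $\mathbf{s}$ leaves $\mathbf{z}$ unchanged. All users therefore have the same error
\[
\varepsilon^2=\E|(\mathbf{Hz})_k-\beta s_k|^2\le C\Delta/L^2 .
\]
By \eqref{Delta}, $\varepsilon\le\beta/2$ if $C_0$ is large. The precoder $\mathbf{x}=\eta\mathbf{z}$ is admissible for a constant $\eta>0$, and $|\rho_k|\ge\eta(\beta-\varepsilon)$. Since $\rho_k$ minimizes $\E|y_k-\rho s_k|^2$ over $\rho$,
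\begin{equation}\label{sinr}
\SINR_k\ge\frac{\beta^2/4}{\varepsilon^2+\sigma^2/\eta^2}.
\end{equation}
This proves (i).

\textbf{Step 3.} Prove (ii).

Let $q$ round to the nearest of $L$ equally spaced levels from $-R$ to $R$, with step $\delta=2R/(L-1)$. Repeat Step 2 with $q_\theta(u)=q(u+\delta(\theta-\frac12))$. As a function of $\theta$, this has variation at most $\delta$, and its mean is the projection $[u]$ of $u$ onto $[-R,R]$. The bound \eqref{dist} for the centered errors becomes $CR^2\Delta/L^2+o(1)$, where $o(1)$ accounts for the antennas outside the blocks. There is also a clipping error, with
\[
\E\|\mathbf{G}([\mathbf{u}]-\mathbf{u})\|^2\le CTMe^{-cR^2}\le CK\gamma e^{-cR^2}.
\]
Since $1/\Delta\le C\gamma$ by \eqref{Delta}, this is at most $K\Delta/L^2$ when $R^2$ is a large constant times $\ln(\gamma L)$. We obtain $\varepsilon^2\le CR^2\Delta/L^2$, and again $\varepsilon\le\beta/2$ for large $C_0$. Now \eqref{sinr} with $\eta^2=1/(2R^2)$ gives the bound.

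For QPSK, put $\upsilon=e^{-i\pi/4}s_1\in\{\pm1,\pm i\}$ and replace $\mathbf{t}$ by $\upsilon\mathbf{t}$. The quantizer input is then linear in $\mathbf{s}$. The map $q$ commutes with multiplication by $i$ away from its thresholds, and for almost every $\theta$ these are hit with probability zero. So the new output is $\upsilon\,\mathbf{z}(\bar\upsilon\mathbf{s})$. Multiplying a row of $\mathbf{H}$ and the corresponding symbol by the same phase changes neither $\mathbf{u}$ nor the law of $\mathbf{H}$. Hence the error of the original scheme, conditional on $\mathbf{s}$, is $\varepsilon^2$ for every QPSK vector. The new scheme has the same error, and \eqref{sinr} applies.
\end{proof}

\section{Quantifying the unavoidable distortion}

A linear combination of $m$ antenna outputs takes at most $2mL$ values along any line in the data space, so it cannot be very close to linear. The difficulty is that the precoder knows $\mathbf{H}$ and might make the nonlinear parts of distant groups of antennas cancel at the users. We exclude this by testing the received signal against functions that are each nonlinear in one prescribed direction.

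We first move the problem to a Gaussian space. For a finite constellation, complete $1$, $\chi_1=\sqrt2\Re s_1$, $\chi_2=\sqrt2\Im s_1$ to a real orthonormal basis $1,\chi_1,\chi_2,\dots$ of the functions of one symbol. Let $\xi=(\xi_{k,l})$ be independent $\mathcal{N}(0,1)$ variables. The tensor product over $k$ of the linear maps $1\mapsto1$, $\chi_l(s_k)\mapsto\xi_{k,l}$ is an $L^2$ isometry $\iota$ from functions of $\mathbf{s}$ to functions of $\xi$. It sends $\mathbf{s}$ to a vector $\mathbf{g}\sim\mathcal{CN}(0,\mathbf{I}_K)$. For Gaussian symbols, $\iota$ is the identity and $\mathbf{g}=\mathbf{s}$.

Let $\T_r$ be the orthogonal projection onto polynomials in $\xi$ of degree at most $r$. For a unit vector $\mathbf{w}\in\C^K$, choose orthonormal coordinates for $\xi$ that include $\sqrt2\Re\mathbf{w}^\HH\mathbf{g}$ and $\sqrt2\Im\mathbf{w}^\HH\mathbf{g}$. Let $\Pi_{\mathbf{w}}$ be the orthogonal projection onto the span of the Hermite polynomials of total degree at least two in these two coordinates. It commutes with $\T_r$ and annihilates affine functions.

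\begin{lemma}\label{le:proj}
Let $F$ be a polynomial in $\xi$ of degree at most $r$.
\begin{itemize}
\item[(i)] If $F$ is a function of $r'$ real linear forms, then for any unit vectors $\mathbf{w}_a$,
\[
\sum_a\|\Pi_{\mathbf{w}_a}F\|\le r\,r'\,\Big\|\sum_a\mathbf{w}_a\mathbf{w}_a^\HH\Big\|\,\|F\| .
\]
\item[(ii)] If $\mathbf{w}^\HH\mathbf{w}'$ is real, then $\|\Pi_{\mathbf{w}}F-\Pi_{\mathbf{w}'}F\|\le2r\|\mathbf{w}-\mathbf{w}'\|\,\|F\|$.
\end{itemize}
\end{lemma}

\begin{proof}
Identify the Hermite component of degree $l$ of $F$ isometrically with a symmetric tensor $F_l$ of order $l$. Let $P_0$ project onto the span of the $r'$ forms, and let $P_a$ project onto the real plane $\C\mathbf{w}_a$. Then $\Pi_{\mathbf{w}_a}$ keeps the part of $F_l$ that has at least two slots in this plane. Taking the union over pairs of slots,
\[
\|\Pi_{\mathbf{w}_a}F_l\|^2\le\binom l2\|(P_a\otimes P_a\otimes I)F_l\|^2\le r^2\|P_aP_0\|^4\|F_l\|^2 .
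\]
Hence $\|\Pi_{\mathbf{w}_a}F\|\le r\operatorname{tr}(P_aP_0)\|F\|$, and summation over $a$ gives (i).

For (ii), there is a unitary rotation $O$ with $O\mathbf{w}=\mathbf{w}'$ and $\|O-I\|=\|\mathbf{w}-\mathbf{w}'\|$. On tensors of order $l$, the two projections are conjugate under $O^{\otimes l}$, and $\|O^{\otimes l}-I\|\le l\|O-I\|$.
\end{proof}

A \emph{rail} is a function $q(\Re\sum_kc_ks_k)$, where $q$ is an $L$-level quantizer and $c_k\in\C$. For fixed $\mathbf{H}$, each output \eqref{prec} has the form $e^{i\varphi}(f+if')$ with rails $f,f'$ of norm at most $\|x_n\|$.

\begin{lemma}\label{le:rail}
Fix $L$, the symbol distribution and $\epsilon>0$. The following assertions hold with constants independent of $K$.
\begin{itemize}
\item[(i)] For every $r$ there is $r'$ such that, for each rail $f$, the function $\T_r\iota f$ is within $\epsilon\|f\|$ of a polynomial of degree at most $r$ in $r'$ real linear forms.
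\item[(ii)] For every $m$ there are $r_0$ and $\delta>0$ with the following property. If $F=\sum_l\alpha_lf_l$ is a complex linear combination of at most $2m$ rails, $\mathbf{w}$ is a unit vector with $\|\mathbf{w}\|_\infty\le\delta$, and $r\ge r_0$, then
\begin{equation}\label{local}
\big|\E[F\,\mathbf{s}^\HH\mathbf{w}]\big|\le3mL\,\|\Pi_{\mathbf{w}}\T_r\iota F\|+\epsilon\sum_l|\alpha_l|\,\|f_l\| .
\end{equation}
\end{itemize}
\end{lemma}

Part (ii) says that a small group of antennas can carry signal in a spread-out direction only by being nonlinear in that same direction. The proof is in Appendix~\ref{ap:rail}. We can now prove the upper bound.

\begin{theorem}[Upper bound for all admissible precoders]\label{th:conv}
Let Assumptions \ref{as:H}--\ref{as:lim} hold. Let $\phi_1,\dots,\phi_J$ be nonzero real functions on $\mathbb{Z}^d$, with $\phi_j$ supported on at most $m_j$ points. Suppose that
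\[
\sum_j|\hat\phi_j|^2\le S+\sigma^2\ \text{ a.e.},\qquad\Lambda:=\sum_jm_j^{-2}|\hat\phi_j|^2>0\ \text{ everywhere}.
\]
Then
\[
\limsup_{K\to\infty}\V\le\gamma\min\Big\{\frac1{\sigma^2},\ 9L^2\int\frac S\Lambda\Big\}.
\]
\end{theorem}

\begin{proof}
Put $\mathcal{I}=\int S/\Lambda$ and $U=S+\sigma^2$. Suppose that, along a subsequence, there are admissible precoders with $\min_k\SINR_k\ge\Gamma>0$. Fix $\epsilon\in(0,1)$. In this proof, $C$ may depend on the model, the windows and $\Gamma$, but not on $K$ or $\epsilon$. The constant $C_\epsilon$ may also depend on $\epsilon$.

\textbf{Step 1.} Normalize the channel.

For a suitable deterministic diagonal unitary matrix $\Theta$,
\[
\sum_k|\rho_k|=\E[(\Theta\mathbf{s})^\HH\mathbf{Hx}]\le\big(\E\|\mathbf{H}^\HH\Theta\mathbf{s}\|^2\,\E\|\mathbf{x}\|^2\big)^{1/2}\le\sqrt{KN}.
\]
Also $|\rho_k|^2\ge\Gamma\sigma^2$ for all $k$. Together these give $\Gamma\le\gamma/\sigma^2$. With Jensen's inequality, they also show that $\lambda=N^{-1}\sum_k|\rho_k|^{-2}$ lies between $1/C$ and $C$.

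Let $\tilde h_k$ be $h_k$ plus a white circularly symmetric Gaussian field of variance $\sigma^2$, independent of everything else. It has spectrum $U$. Let $\mathbf{h}_n,\tilde{\mathbf{h}}_n\in\C^K$ have entries $h_k(n)/(\sqrt N\rho_k)$ and $\tilde h_k(n)/(\sqrt N\rho_k)$. By the power constraint, the added field causes no more error than the thermal noise. Hence
\begin{equation}\label{two}
\E\Big[\mathbf{s}^\HH\sum_{n\in\mathcal{A}}\mathbf{h}_nx_n\Big]=K,\qquad\E\Big\|\sum_{n\in\mathcal{A}}\tilde{\mathbf{h}}_nx_n-\mathbf{s}\Big\|^2\le\frac K\Gamma .
\end{equation}

\textbf{Step 2.} Decompose the channel into windows.

Let $a$ index the translates $\phi_a$ of $\phi_1,\dots,\phi_J$ whose supports meet $\mathcal{A}$. Each $\phi_j$ has $N+o(N)$ such translates, and for them we put $m_a=m_j$. The spectral representation extends $e^{in\cdot\omega}\mapsto\mathbf{h}_n$ to a linear map $\mathcal{Z}$ from bounded functions to Gaussian vectors, with $\E[\mathcal{Z}(f')^\HH\mathcal{Z}(f)]=\lambda\int f\bar f'S$. Define $\tilde{\mathcal{Z}}$ in the same way from $\tilde{\mathbf{h}}_n$ and $U$. Put
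\[
\mathbf{u}_a=\mathcal{Z}\big(m_a^{-2}\hat\phi_a/\Lambda\big),\qquad\mathbf{z}_a=\tilde{\mathcal{Z}}\big(\hat\phi_a/U\big).
\]
For $n\in\mathcal{A}$, the sum of $\phi_a(n)\hat\phi_a$ over the translates of $\phi_j$ is $e^{in\cdot\omega}|\hat\phi_j|^2$. It follows from this and the definitions that
\begin{equation}\label{ident}
\mathbf{h}_n=\sum_a\phi_a(n)\mathbf{u}_a,\qquad\sum_am_a^2\,\E\|\mathbf{u}_a\|^2=\lambda N\mathcal{I}+o(K),\qquad\E[\mathbf{z}_a^\HH\tilde{\mathbf{h}}_n]=\lambda\phi_a(n).
\end{equation}
For scalars $c_a$, we can write $\sum_ac_a\hat\phi_a=\sum_jp_j\hat\phi_j$, where the $p_j$ are trigonometric polynomials with coefficients $c_a$. The Cauchy--Schwarz inequality and $\sum_j|\hat\phi_j|^2\le U$ give
\begin{equation}\label{bessel}
\sum_{a,b}c_a\bar c_b\,\E[\mathbf{z}_b^\HH\mathbf{z}_a]=\lambda\int\frac{|\sum_jp_j\hat\phi_j|^2}{U}\le\lambda\sum_a|c_a|^2 .
\end{equation}

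Let $\mu=K^{-1/3}$, and let $\mathcal{E}$ be the event on which
\begin{itemize}
\item all of $\mathbf{z}_a^\HH\tilde{\mathbf{h}}_n$, $\mathbf{z}_b^\HH\mathbf{z}_a$ and $\|\mathbf{u}_a\|^2$ are within $\mu$ of their means;
\item $\|\mathbf{u}_a\|_\infty\le\mu$ for all $a$;
\item the matrices with columns $(\mathbf{u}_a)_a$ and $(\tilde{\mathbf{h}}_n)_{n\in\mathcal{A}}$ have norm at most $C$.
\end{itemize}
There are $O(K)$ vectors, each with independent Gaussian entries of variance $O(1/K)$. The rows of the two matrices have covariances of norm $O(1/K)$, because $S$ and $1/\Lambda$ are bounded. So (F1), (F2) and a union bound give $\mathbb{P}(\mathcal{E})\to1$.

Since $\hat\phi_a\ne0$ almost everywhere, $\E\|\mathbf{u}_a\|^2$ lies between $1/C$ and $C$. On $\mathcal{E}$, for large $K$, the unit vectors $\mathbf{w}_a=\mathbf{u}_a/\|\mathbf{u}_a\|$ thus satisfy
\begin{equation}\label{deloc}
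\|\mathbf{w}_a\|_\infty\le C\mu,\qquad\Big\|\sum_a\mathbf{w}_a\mathbf{w}_a^\HH\Big\|\le C .
\end{equation}

\textbf{Step 3.} Bound the signal by local nonlinearities.

In Steps 3 and 4 we fix a realization of the fields in $\mathcal{E}$. Norms and inner products of functions then refer to $\mathbf{s}$ or $\xi$ only. Put
\[
Y=\E_{\mathbf{s}}\Big[\mathbf{s}^\HH\sum_n\mathbf{h}_nx_n\Big],\qquad D^2=\E_{\mathbf{s}}\Big\|\sum_n\tilde{\mathbf{h}}_nx_n-\mathbf{s}\Big\|^2,\qquad X^2=\sum_n\|x_n\|^2 .
\]
By \eqref{ident}, $Y=\sum_a\|\mathbf{u}_a\|\,\E_{\mathbf{s}}[F_a\,\mathbf{s}^\HH\mathbf{w}_a]$, where $F_a=\sum_{n\in\mathcal{A}}\phi_a(n)x_n$ is a combination of at most $2m_a$ rails.

Choose $r$ as in Lemma~\ref{le:rail}(ii) for all of $m_1,\dots,m_J$. By Lemma~\ref{le:rail}(i), there are polynomials $\tilde x_n$ of degree at most $r$, each in at most $C_\epsilon$ linear forms, with $\|\tilde x_n-\T_r\iota x_n\|\le2\epsilon\|x_n\|$. Define
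\[
\tilde F_a=\sum_n\phi_a(n)\tilde x_n,\qquad v_a=m_a\|\mathbf{u}_a\|\frac{\Pi_{\mathbf{w}_a}\tilde F_a}{\|\Pi_{\mathbf{w}_a}\tilde F_a\|},
\]
with $v_a=0$ if the denominator vanishes. By \eqref{deloc}, inequality \eqref{local} applies to every window for large $K$. Each antenna lies in at most $C$ windows, and $\sum_n\|x_n\|\le C\sqrt KX$. Therefore
\begin{equation}\label{sig}
|Y|\le3L\sum_a\langle\tilde F_a,v_a\rangle+C\epsilon\sqrt KX .
\end{equation}

\textbf{Step 4.} Show that the local nonlinearities reach the users.

Each $v_a$ lies in the range of $\Pi_{\mathbf{w}_a}$ and has norm at most $C$. It is a polynomial of degree at most $r$ in at most $C_\epsilon$ linear forms, namely those of $\tilde F_a$ and the two parts of $\mathbf{w}_a^\HH\mathbf{g}$. Lemma~\ref{le:proj}(i) and \eqref{deloc} give
\begin{equation}\label{sums}
\sum_a|\langle\tilde x_n,v_a\rangle|\le C_\epsilon\|x_n\|,\qquad\sum_b|\langle v_a,v_b\rangle|\le C_\epsilon .
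\end{equation}
Consider the vector-valued test function $\mathbf{v}=\sum_a\mathbf{z}_av_a$. We expand its inner products and replace $\mathbf{z}_b^\HH\mathbf{z}_a$ and $\mathbf{z}_a^\HH\tilde{\mathbf{h}}_n$ by their means, bounding the errors by \eqref{sums}. With \eqref{ident} and \eqref{bessel}, this yields
\begin{align}
&\|\mathbf{v}\|^2\le\lambda\sum_a\|v_a\|^2+C_\epsilon\mu K\le\lambda^2N\mathcal{I}+o(K),\label{v1}\\
&\Big|\Big\langle\sum_n\tilde{\mathbf{h}}_n\tilde x_n,\mathbf{v}\Big\rangle-\lambda\sum_a\langle\tilde F_a,v_a\rangle\Big|\le C_\epsilon\mu\sqrt KX .\label{v2}
\end{align}
The entries of $\mathbf{v}$ have degree at most $r$ and are orthogonal to linear functions. Since $\iota$ is an isometry,
\[
\Big|\Big\langle\sum_n\tilde{\mathbf{h}}_n\T_r\iota x_n,\mathbf{v}\Big\rangle\Big|=\Big|\Big\langle\sum_n\tilde{\mathbf{h}}_n\iota x_n-\mathbf{g},\mathbf{v}\Big\rangle\Big|\le D\|\mathbf{v}\| .
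\]
Replacing $\T_r\iota x_n$ by $\tilde x_n$ changes the left side by at most $C\epsilon X\|\mathbf{v}\|$. Combining this with \eqref{sig}, \eqref{v1} and \eqref{v2}, we find that for large $K$, uniformly on $\mathcal{E}$,
\begin{equation}\label{path}
|Y|\le\big(3L\sqrt{N\mathcal{I}}+o(\sqrt K)\big)D+C\epsilon\sqrt KX .
\end{equation}

\textbf{Step 5.} Average over the fields.

We always have $|Y|\le(\sum_n\|\mathbf{h}_n\|^2)^{1/2}X$. Since $\E X^2\le N$ and $\E(\sum_n\|\mathbf{h}_n\|^2)^2\le CK^2$, H\"older's inequality gives $\E[|Y|1_{\mathcal{E}^c}]=o(K)$. By \eqref{two} and \eqref{path},
\[
K\le3L\sqrt{N\mathcal{I}K/\Gamma}+C\epsilon K+o(K).
\]
Letting $K\to\infty$ and then $\epsilon\to0$ gives $\Gamma\le9\gamma L^2\mathcal{I}$.
\end{proof}

The proof never uses a relation between the two rails of an antenna. The bound therefore holds for widely linear precoders too.

\section{Quantification of the impact of the angular spread}

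It remains to choose windows for which Theorem~\ref{th:conv} matches Theorem~\ref{th:ach}.

\begin{definition}
Let $A\ge1$. A spectrum $S$ on $[-\pi,\pi]$ is \emph{$A$-regular} if it is even, nonincreasing on $(0,\pi]$, and satisfies the doubling condition $S(\omega/2)\le A\,S(\omega)$ for $0<\omega\le\pi$. A spectrum on $[-\pi,\pi]^2$ is $A$-regular if it is a product $S_1(\omega_1)S_2(\omega_2)$ of two such spectra.
\end{definition}

The doubling condition allows tails of any fixed polynomial order. It places no restriction on the width of the main lobe.

\begin{theorem}[Order of the optimal SINR]\label{th:main}
Let Assumptions \ref{as:H}--\ref{as:lim} hold, let $S$ be $A$-regular, and let $\gamma\ge C_0\|S\|_\infty$. Then
\[
\frac{c\,\gamma}{\sigma^2+\Delta/L^2}\le\liminf_{K\to\infty}\V\le\limsup_{K\to\infty}\V\le\frac{C_A\,\gamma}{\sigma^2+\Delta/L^2},
\]
where $c$ and $C_0$ are as in Theorem~\ref{th:ach} and $C_A$ depends only on $A$. The upper bound holds for every $\gamma$.
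\end{theorem}

\begin{proof}
By Theorems~\ref{th:ach} and~\ref{th:conv}, it suffices to find windows with
\begin{equation}\label{goal}
\sum_j|\hat\phi_j|^2\le S,\qquad\Lambda>0,\qquad\int S/\Lambda\le C_A/\Delta .
\end{equation}
All three properties pass to tensor products, so we may take $d=1$. Constants in this proof depend only on $A$. The kernel $D_b(\omega)=b^{-1}\sum_{n=0}^{b-1}e^{in\omega}$ satisfies
\begin{equation}\label{dir}
|D_b(\omega)|\le\min\Big\{1,\frac\pi{b|\omega|}\Big\},\qquad|D_b(\omega)|\ge\frac2\pi\ \text{ for }|\omega|\le\frac\pi b .
\end{equation}
Let $p$ be the least integer with $4^p\ge2A$, and let $J$ be the least integer with $2^{-J}\pi\le\Delta/2$. Put $t_j=S(2^{-j}\pi)$ for $j\ge0$ and $t_{-1}=0$. Define
\[
\hat\phi_j=\Big(\frac{t_j-t_{j-1}}{3A}\Big)^{1/2}D_{2^j}^{\,p},\qquad m_j=p2^j,\qquad0\le j\le J,
\]
and omit the windows that vanish.

On the shell $2^{-l-1}\pi<|\omega|\le2^{-l}\pi$, the bounds \eqref{dir} and $t_j\le A^{j-l}t_l$ for $j>l$ give
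\[
3A\sum_j|\hat\phi_j|^2\le t_l+t_l\sum_{j>l}A^{j-l}4^{-p(j-l-1)}\le3At_l\le3A\,S(\omega).
\]
This is the first part of \eqref{goal}. For $l\le J$ and $|\omega|\le2^{-l}\pi$, we have
\begin{equation}\label{Lam}
\Lambda(\omega)\ge c\sum_{j\le l}4^{-j}(t_j-t_{j-1})\ge\frac{3c}4\sum_{j\le l}4^{-j}t_j .
\end{equation}
Doubling forces $t_0>0$, so $\Lambda>0$. On the shell with index $l<J$ we have $S\le At_l$, and hence $S/\Lambda\le C4^l$. These shells contribute at most $C2^J\le C/\Delta$ to $\int S/\Lambda$. On the remaining interval $|\omega|\le2^{-J}\pi$, inequality \eqref{Lam} gives $\Lambda\ge c\Delta$, because
\[
\sum_{j\le J}4^{-j}t_j\ge c\int|\omega|\,S\,1_{\{|\omega|>2^{-J}\pi\}}\ge\frac{c\Delta}2 .
\]
This interval also contributes at most $C/\Delta$, which proves \eqref{goal}.
\end{proof}

The next corollary treats the exponential correlation model.

\begin{corollary}\label{co:exp}
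Let Assumptions \ref{as:H}--\ref{as:lim} hold with $\E[h_k(n)\overline{h_k(n')}]=\prod_j\varrho^{|n_j-n_j'|}$, where $\varrho=1-1/\ell$ and $\ell\ge1$. If $\gamma\ge C_0(2\ell)^d$, then the lower and upper limits of $\V$ both have the order
\[
\frac\gamma{\sigma^2+L^{-2}\big(\ln(2\ell)/\ell\big)^d},
\]
with constants depending only on the symbol distribution.
\end{corollary}

\begin{proof}
Each factor of the spectrum is
\[
\frac{1-\varrho^2}{(1-\varrho)^2+4\varrho\sin^2(\omega/2)}\asymp\frac{\ell}{1+\ell^2\omega^2}.
\]
It is $4$-regular and bounded by $2\ell$, and its spread has order $\ln(2\ell)/\ell$.
\end{proof}

The factor $(\ln 2\ell)^d$ has the same order as the squared $L^2$ discrepancy in Roth's theorem for $\ell^d$ points in dimension $d+1$ \cite{Roth}. Our proof does not use that theorem.

Spectra that decay faster than every power are not regular with a fixed $A$. For them we use the room that the noise leaves in Theorem~\ref{th:conv}.

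\begin{corollary}\label{co:lap}
Let Assumptions \ref{as:H}--\ref{as:lim} hold with $d=1$, $\sigma\le1$, and $S$ proportional to $\exp(-|\ell\omega|^\alpha)$, where $\alpha\in\{1,2\}$ and $\ell\ge1$. Then $\Delta\asymp1/\ell$ and, with an absolute constant $C$,
\[
\limsup_{K\to\infty}\V\le\frac{C\gamma\ln^4(3\ell/\sigma)}{\sigma^2+\Delta/L^2}.
\]
\end{corollary}

\begin{proof}
Let $U=S+\sigma^2$ and $R=\ln(3\ell/\sigma)$. Since $S\asymp\ell\exp(-|\ell\omega|^\alpha)$, we have $\Delta\asymp1/\ell$ and
\[
|(\ln U)'|\le C\ell R^{1-1/\alpha},\qquad\int S/U\le CR^{1/\alpha}/\ell .
\]
Choose an integer $b\le C\ell R^{1-1/\alpha}$ such that $U$ changes by at most a factor $2$ over distance $2\pi/b$ on the circle. By \eqref{dir}, the kernel $W=|D_b|^{2p}/\int|D_b|^{2p}$ has mass at most $2(\pi/4)^{2p}$ outside $|\omega|\le2\pi/b$. For some $p\le CR$, this mass is at most $\min U/(2\max U)$. Then $U/4\le U*W\le3U$.

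The function $U*W$ is a positive even trigonometric polynomial of degree less than $pb$. By the Fej\'er--Riesz theorem, $U*W=3|\hat\phi|^2$ for a real $\phi$ supported on at most $pb$ points. For this single window,
\[
\int S/\Lambda\le12(pb)^2\int S/U\le C\ell R^4 ,
\]
and Theorem~\ref{th:conv} applies.
\end{proof}

\section{Concluding remarks}

For regular angular spectra and sufficiently many antennas per user, the optimal SINR of linear-quantized precoding has the order \eqref{law}. Up to constant factors, dividing the angular spread of a linear array by four is worth one bit of DAC resolution. The gain comes from fixed, staggered thresholds, and no choice of matrix and scalar quantizers improves its order.

The results have several limitations. We assume perfect channel knowledge at the base station and one spectrum common to all users. We obtain neither sharp constants nor a rate of convergence in $K$, and we do not treat the symbol error probability. For identical uniform DACs, a gap of order $\ln(\gamma L)$ remains between the bounds. For spectra with a hard edge, including the disc of \cite{MBH}, the lower bound holds but we have not proved a matching upper bound.

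\appendix
\section{Appendix}

\subsection{Some standard inequalities}

\begin{itemize}
\item[(F1)] \emph{Bernstein's inequality} \cite[Theorem 2.8.1]{V}. If $X_k$ are independent centered real variables with sub-exponential norms $\kappa_k$, then
\[
\mathbb{P}\Big(\Big|\sum_kX_k\Big|\ge t\Big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\sum_k\kappa_k^2},\frac t{\max_k\kappa_k}\Big\}\Big).
\]
The sub-exponential norm of a product of two centered Gaussian variables is at most $C$ times the product of their standard deviations.
\item[(F2)] \emph{Gaussian matrices.} Let $\mathbf{G}\in\C^{K\times M}$ have independent circularly symmetric Gaussian rows whose covariances have norm at most $v$. Then $\|\mathbf{G}\|^2\le Cv(K+M)$ with probability at least $1-2e^{-K}$. If the rows have a common covariance of trace $T\ge CKv$, then with the same probability the eigenvalues of $\mathbf{GG}^\HH$ lie in $[T/2,3T/2]$. Both facts follow by applying (F1) to $\|\mathbf{G}^\HH\mathbf{w}\|^2$ for $\mathbf{w}$ in a $1/4$-net of the unit sphere; see \cite[Chapter 4]{V}.
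\item[(F3)] \emph{Hypercontractivity} \cite[Chapters 9--11]{OD}. Let $p$ be a sum of functions each depending on at most $r$ symbols from a finite constellation, or a polynomial of degree at most $r$ in Gaussian variables. Then $\|p\|_{L^4}\le C^r\|p\|$, where $C$ depends only on the symbol distribution.
\item[(F4)] \emph{Kolmogorov--Rogozin inequality} \cite{Rog}. Suppose that a sum of independent real variables has $p$ terms, each of which gives probability at most $1-\kappa$ to every interval of length $b$. Then the sum gives probability at most $C/\sqrt{p\kappa}$ to every such interval.
\item[(F5)] \emph{Gaussian rate-distortion bound} \cite[Chapter 10]{CT}. If $Z\sim\mathcal{N}(0,1)$ and $Z'$ takes at most $J$ values, then $\E(Z-Z')^2\ge J^{-2}$.
\end{itemize}

\subsection{Gaussian replacement for bounded rails}

For a finite constellation and $I\subset\{1,\dots,K\}$, let $\iota_I$ denote $\iota$ acting only on the symbols indexed by $I$. For a rail $f=q(\Re\sum_kc_ks_k)$, let $f^I$ be obtained by substituting $g_k$ for $s_k$ for all $k\notin I$.

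\begin{lemma}\label{le:repl}
Fix $L$, a finite constellation and $\epsilon>0$. There is $p$ such that $\|\iota f-\iota_If^I\|\le\epsilon$ for every rail with $|q|\le1$ and every set $I$ that contains the indices of the $\min\{p,K\}$ largest $|c_k|$.
\end{lemma}

\begin{proof}
The quantizer is a constant plus at most $L-1$ indicators of half-lines, with coefficients bounded by $2$. So we may take $q=1_{(t,\infty)}$; closed half-lines are treated in the same way. Let $\tau^2=\sum_{k\notin I}|c_k|^2$. We may assume $\tau>0$. Let $b>0$ be the $p$-th largest $|c_k|$.

\emph{Case 1: $\tau\le p^{1/8}b$.} If $|c_k|\ge b$, then $\Re(c_ks_k)$ has variance at least $b^2/2$, so every interval of length $b$ misses one of its values. By (F4), the sum over $I$ lies within $p^{1/4}b$ of $t$ with probability at most $Cp^{-1/4}$. By Chebyshev's inequality, the remaining sum, discrete or Gaussian, exceeds $p^{1/4}b$ in modulus with probability at most $p^{-1/4}$. Hence $f$ and $f^I$ are both within $Cp^{-1/8}$ of $f_0=q(\Re\sum_{k\in I}c_ks_k)$. Since $\iota f_0=\iota_If_0$, the claim follows for large $p$.

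\emph{Case 2: $\tau>p^{1/8}b$.} Rescale so that $\tau=1$. Then $|c_k|\le p^{-1/8}$ for $k\notin I$. Since $\iota_I$ is an isometry, we may fix the symbols in $I$, which only changes $t$, and prove the bound uniformly in $t$. Put $Y_k=\Re(c_ks_k)$ and $Y_k'=\Re(c_kg_k)$, and let $Y,Y'$ be their sums over $k\notin I$.

For real $u$ with $|uc_k|\le1$, both $\iota e^{iuY_k}$ and $e^{iuY_k'}$ have the form
\[
\Big(1-\tfrac14u^2|c_k|^2+O(|uc_k|^3)\Big)+iuY_k'+R_k,
\]
where the bracket is a constant, $\E R_k=0$ and $\|R_k\|=O(|uc_k|^2)$. Since $\E Y_k'^2=|c_k|^2/2$, their inner product is $1+O(|uc_k|^3)$. Both functions have norm one, so this estimate also holds when $|uc_k|>1$. Multiplying over $k\notin I$ gives
\[
\|\iota e^{iuY}-e^{iuY'}\|^2\le C|u|^3p^{-1/8}.
\]
By Fourier inversion, for each smooth compactly supported $\chi$,
\begin{equation}\label{smooth}
\sup_{t'}\|\iota\chi(Y-t')-\chi(Y'-t')\|\le C_\chi\,p^{-1/16}.
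\end{equation}
Take $0\le\chi\le1$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1/R,2R]$. Let $t'$ be the point of $[-R,R]$ nearest to $t$. Then $\chi(y-t')=q(y)$ unless $|y|\ge R$ or $0\le y-t'\le1/R$. By the Berry--Esseen theorem, this exceptional set has probability at most $C(R^{-1}+p^{-1/8})$ under both $Y$ and $Y'$. Choosing $R$ large and then $p$ large, the claim follows from \eqref{smooth}.
\end{proof}

\subsection{Proof of Lemma~\ref{le:rail}}\label{ap:rail}

For Gaussian symbols, take $I=\emptyset$ throughout, so that $\iota f=f^I$.

\textbf{Step 1.} Approximate bounded rails by polynomials.

We claim that if $|q|\le B$, then $\iota f$ is within any given $\epsilon'>0$ of a polynomial whose degree and number of linear forms are bounded in terms of $B$ and $\epsilon'$. Apply Lemma~\ref{le:repl} with $|I|\le p$. For each value of the symbols in $I$, the function $f^I$ is an $L$-level quantizer, bounded by $B$, of one and the same standard Gaussian variable. Such functions form a compact subset of $L^2$, so their Hermite expansions converge uniformly. We truncate these expansions and apply $\iota_I$. This adds at most $p$ to the degree and at most $Cp$ linear forms, which proves the claim.

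\textbf{Step 2.} Remove rare levels and prove (i).

Let $\|f\|=1$ and $0<t\le1$. Write $f=f'+f''$, where $f''$ keeps the levels of the quantization intervals of probability at most $t$. Then $f'$ is a rail whose levels are bounded by $t^{-1/2}$, and $f''$ is supported on an event of probability at most $Lt$. We have $\T_r\iota f''=\iota p$ for a function $p$ as in (F3). By H\"older's inequality, $\|p\|^2=\langle f'',p\rangle\le(Lt)^{1/4}\|p\|_{L^4}$. Thus
\begin{equation}\label{rare}
\|\T_r\iota f''\|\le C^r(Lt)^{1/4}.
\end{equation}
Choose $t$ so that this is at most $\epsilon/2$, and apply Step 1 to $f'$. Since $\T_r$ is a contraction and introduces no new linear forms, (i) follows.

\textbf{Step 3.} Prove (ii) for bounded rails.

Suppose that $\sum_l|\alpha_l|\le1$ and that all levels are bounded by $B$. We show that there are $r(B)\ge1$ and $\delta(B)>0$ such that
\begin{equation}\label{bounded}
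|\E[F\,\mathbf{s}^\HH\mathbf{w}]|\le3mL\|\Pi_{\mathbf{w}}\T_{r(B)}\iota F\|+\epsilon/2\qquad\text{if }\|\mathbf{w}\|_\infty\le\delta(B).
\end{equation}
Let $I$ collect the indices of the $p$ largest coefficients of every rail, and put $F^I=\sum_l\alpha_lf_l^I$. By Lemma~\ref{le:repl} and Step 1, we can fix $p$ and $r=r(B)$ so that
\begin{equation}\label{close}
\|\iota_IF^I-\T_r\iota F\|\le\epsilon/(16mL).
\end{equation}
Let $\mathbf{w}'$ be obtained from $\mathbf{w}$ by setting the entries in $I$ to zero and normalizing. For small $\delta(B)$ this is well defined. Moreover, $\mathbf{w}^\HH\mathbf{w}'$ is real and $\|\mathbf{w}-\mathbf{w}'\|\le2\delta(B)\sqrt{2mp}$.

Let $Z=\sqrt2\Re\mathbf{w}'^\HH\mathbf{g}$. Fix the symbols in $I$ and all Gaussian coordinates orthogonal to $Z$. Then $F^I$ is a step function of $Z$ with at most $2m(L-1)+1\le2mL$ values. Write it as $a_0+a_1Z+e$, where $e$ is orthogonal to $1$ and $Z$. If $a_1\ne0$, then (F5) applied to $\Re((F^I-a_0)/a_1)$ gives $|a_1|\le2mL\|e\|$. Now average over the fixed variables. The function $e$ is the part of $F^I$ of Hermite degree at least two in $Z$, so
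\[
|\E[F^IZ]|\le2mL\|\Pi_{\mathbf{w}'}F^I\| .
\]
The same holds for $\sqrt2\Im\mathbf{w}'^\HH\mathbf{g}$. Since $2\sqrt2<3$ and $\iota_I$ commutes with $\Pi_{\mathbf{w}'}$,
\[
|\E[\iota_IF^I\,\mathbf{g}^\HH\mathbf{w}']|\le3mL\|\Pi_{\mathbf{w}'}\iota_IF^I\| .
\]
By \eqref{close}, replacing $\iota_IF^I$ by $\T_r\iota F$ on both sides costs at most $\epsilon/4$. By Lemma~\ref{le:proj}(ii), replacing $\mathbf{w}'$ by $\mathbf{w}$ then costs at most $\epsilon/4$ if $\delta(B)$ is small. Since $\E[\T_r\iota F\,\mathbf{g}^\HH\mathbf{w}]=\E[F\,\mathbf{s}^\HH\mathbf{w}]$, we obtain \eqref{bounded}.

\textbf{Step 4.} Prove (ii) in general.

Normalize so that $\|f_l\|=1$ for all $l$ and $\sum_l|\alpha_l|=1$. Put $t_0=1$. Given $t_j$, let $r_j=r(t_j^{-1/2})$ and choose $0<t_{j+1}<t_j$ with $C^{r_j}(Lt_{j+1})^{1/4}\le\epsilon/(8mL)$. These numbers do not depend on the rails.

The rails have at most $2mL$ quantization intervals in total. So, for some $j\le2mL$, no interval has probability in $(t_{j+1},t_j]$. Split each rail as in Step 2 at this gap, and write $F=F'+F''$ accordingly. The levels in $F'$ are bounded by $t_j^{-1/2}$, while \eqref{rare} gives $\|\T_{r_j}\iota F''\|\le\epsilon/(8mL)$. Apply \eqref{bounded} to $F'$ and then replace $F'$ by $F$, at a cost of at most $(3mL+1)\epsilon/(8mL)\le\epsilon/2$. This proves \eqref{local} with $r=r_j$.

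Finally, $\|\Pi_{\mathbf{w}}\T_r\iota F\|$ is nondecreasing in $r$. Hence (ii) holds with $r_0=\max_{j\le2mL}r_j$ and $\delta=\min_{j\le2mL}\delta(t_j^{-1/2})$. \qed

\begin{thebibliography}{99}
\bibitem{Bayer} B. E. Bayer, An optimum method for two-level rendition of continuous-tone pictures, Proc. IEEE Int. Conf. Commun., 1973.
\bibitem{Bennett} W. R. Bennett, Spectra of quantized signals, Bell Syst. Tech. J. 27 (1948).
\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.
\bibitem{DC} O. De Candido, H. Jedda, A. Mezghani, A. L. Swindlehurst and J. A. Nossek, Reconsidering linear transmit signal processing in 1-bit quantized multi-user MISO systems, arXiv:1802.10329.
\bibitem{DP} J. Dick and F. Pillichshammer, \emph{Digital Nets and Sequences}, Cambridge University Press, 2010.
\bibitem{Goyal} V. K. Goyal, Scalar quantization with random thresholds, arXiv:1105.2062.
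\bibitem{J17} S. Jacobsson, G. Durisi, M. Coldrey, T. Goldstein and C. Studer, Quantized precoding for massive MU-MIMO, IEEE Trans. Commun. 65 (2017).
\bibitem{MBH} A. Mezghani, F. Bellili and R. W. Heath, Jr., Massive MIMO with dense arrays and 1-bit data converters, arXiv:2012.02680.
\bibitem{MOO} E. Mossel, R. O'Donnell and K. Oleszkiewicz, Noise stability of functions with low influences: invariance and optimality, Ann. of Math. 171 (2010).
\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.
\bibitem{Owen} A. B. Owen, Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences, in \emph{Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing}, Springer, 1995.
\bibitem{Rog} B. A. Rogozin, An estimate for concentration functions, Theory Probab. Appl. 6 (1961).
\bibitem{Roth} K. F. Roth, On irregularities of distribution, Mathematika 1 (1954).
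\bibitem{SMH} A. K. Saxena, A. Mezghani and R. W. Heath, Jr., Linear CE and 1-bit quantized precoding with optimized dithering, IEEE Open J. Signal Process. 1 (2020).
\bibitem{Servedio} R. A. Servedio, Every linear threshold function has a low-weight approximator, Comput. Complexity 16 (2007).
\bibitem{SMLS} M. Shao, W.-K. Ma, Q. Li and A. L. Swindlehurst, One-bit Sigma-Delta MIMO precoding, arXiv:1903.03319.
\bibitem{SKHM} A. Shevchenko, K. K\"ogler, H. Hassani and M. Mondelli, Fundamental limits of two-layer autoencoders, and achieving them with gradient methods, arXiv:2212.13468.
\bibitem{Sobol} I. M. Sobol', On the distribution of points in a cube and the approximate evaluation of integrals, USSR Comput. Math. Math. Phys. 7 (1967).
\bibitem{Tezuka} S. Tezuka, Polynomial arithmetic analogue of Halton sequences, ACM Trans. Model. Comput. Simul. 3 (1993).
\bibitem{UJMN} O. B. Usman, H. Jedda, A. Mezghani and J. A. Nossek, MMSE precoder for massive MIMO using 1-bit quantization, Proc. IEEE ICASSP, 2016.
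\bibitem{V} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\bibitem{WLS} Z. Wu, J. Ma, Y.-F. Liu and A. L. Swindlehurst, Asymptotic SEP analysis and optimization of linear-quantized precoding in massive MIMO systems, IEEE Trans. Inf. Theory 70 (2024); arXiv:2307.06714.
\bibitem{ZX} J. Zhang and H. Xu, Quantification of errors of the performance estimators in the linear-quantized precoding models for massive MIMO systems, arXiv preprint, December 2025.
\end{thebibliography}

\end{document}
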